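# The price of stability of budget-balanced state based games with few states

Claude

*Autonomous unpublished manuscript*

**Abstract.** State based games let a designer share submodular welfare through local, budget-balanced protocols while keeping the optimal allocation an equilibrium. Existing designs store an ordering of the agents at each resource. We determine how far this state space can be reduced, for protocols that balance the budget at every action state pair. With $n$ agents, $n$ states per resource are necessary and sufficient for a price of stability of 1. With $2\le q\le n$ states, the optimal price of stability is $\frac12+\Theta(1/\ell)$, where $\ell=1+\log^*n-\log^*q$. Both impossibility results hold for arbitrary state dynamics. For ergodic dynamics the optimal value is exactly $2/3$ when $\lceil\log_2 n\rceil\le q<n$, and it is $\frac12+\frac1{4\ell}+O(\ell^{-3/2})$ when $3\le q\le n$.

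*Keywords:* state based games, utility design, price of stability, Ramsey theory

## 1. Introduction

In distributed resource allocation, agents select resources and each resource divides the welfare it generates among its users. The rule for this division, termed a protocol, has to be fixed before the designer knows which choices the agents will have. Two natural requirements are that a protocol use only local information and that it pay out exactly the welfare generated.

For submodular welfare these requirements are costly. As the number of agents grows, no static protocol that meets them can guarantee an equilibrium with more than half of the optimal welfare (Marden & Wierman, 2013). The same authors showed that an underlying state removes this limitation. Marden (2012) placed their design in the framework of state based potential games and modified it so that log-linear learning selects the optimum. In that design each resource stores an ordering of its users, which takes more than $n!$ states. This paper asks how much efficiency a given number of states can provide.

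Our first contribution is the exact requirement for optimality. Theorem 5.1 shows that $n$ states per resource preserve the efficiency guarantees of the ordered design, and that no protocol with fewer states keeps the optimum an equilibrium. For ergodic protocols, which include those covered by the selection theorem of Marden (2012), removing a single state lowers the price of stability to $2/3$. It then stays at $2/3$ down to $\lceil\log_2 n\rceil$ states.

Our second and main contribution is the trade-off for smaller state spaces. Theorem 6.1 shows that the optimal price of stability with $2\le q\le n$ states is
$$\frac12+\Theta\!\left(\frac{1}{1+\log^*n-\log^*q}\right),$$
where $\log^*n$ is the number of applications of $\log_2$ needed to bring $n$ to at most 1. Thus no fixed amount of memory overcomes the barrier of $1/2$, although one bit makes the approach to it extremely slow. The impossibility persists even if a fully informed coordinator sets every state. For ergodic protocols with at least three states we also find the leading constant.

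The closest earlier results concern the two extremes, namely static protocols (Gopalakrishnan, Marden, & Wierman, 2014; Marden & Wierman, 2013) and the ordered designs above. Ramaswamy, Paccagnan, and Marden (2017) study the value of system level information without budget balance. We know of no earlier bounds in terms of the number of states.

Several of our tools are borrowed. Paying an entering agent exactly a marginal contribution is the idea of Marden and Wierman. The colorings come from Cole and Vishkin (1986) and Pudlák, Rödl, and Wesley (2026). The iterated logarithm arises much as in distributed graph coloring (Linial, 1992), and we remove the dependence on agent labels as in Naor and Stockmeyer (1995). Christodoulou and Sgouritsa (2015) apply Ramsey theory to a different, static, cost sharing problem. The new ingredients are the link between states and colorings, the potentials in Section 6, and the allocation problems in the Appendix.

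## 2. Preliminaries

### 2.1. Background: state based games

A state based game has agents $N=\{1,\dots,n\}$, finite action sets $\mathcal A_i$, a finite state space, utilities $U_i(a,x)$, and a distribution $P(a,x)$ for the next state. A pair $[a,x]$ is a *recurrent state equilibrium* if $x$ is recurrent for the chain $P(a,\cdot)$ and $a$ is a Nash equilibrium at every state in the class of $x$. We then call $a$ an *equilibrium allocation*.

Let $X(a)$ be the set of states that can follow the profile $a$. Our designs have a function $\phi$ such that
$$U_i(a_i',a_{-i},x)-U_i(a,x)\le\phi(a_i',a_{-i})-\phi(a)\qquad\text{for all } a,\ i,\ a_i',\ x\in X(a).\tag{1}$$
Such a game is an ordinal state based potential game (Marden, 2012, Section 3.3 and footnote 4), and every maximizer of $\phi$ is an equilibrium allocation.

**Theorem 2.1** (Marden, 2012, Theorem 5.1). *Suppose that (1) holds, that each chain $P(a,\cdot)$ is irreducible and aperiodic on $X(a)$, and that for all $a,i,a_i'$ some $x\in X(a)$ gives equality in (1). Then the stochastically stable profiles of state based log-linear learning are the maximizers of $\phi$.*

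### 2.2. Distributed resource allocation

An allocation problem has a finite set of resources $\mathcal R$, action sets $\mathcal A_i\subseteq2^{\mathcal R}$, and welfare
$$W(a)=\sum_{r\in\mathcal R}W_r(\{a\}_r),\qquad \{a\}_r=\{i:r\in a_i\}.$$
Each local welfare function $W_r:2^N\to\mathbb R$ is nondecreasing, submodular, and zero on the empty set. A *target of worth $v$* is a resource with welfare $v$ on every nonempty set, and a *unit target* has worth 1. Our impossibility results use only targets, so they apply to vehicle target assignment. Agents not mentioned in a construction have the single action $\emptyset$.

We write $S+j=S\cup\{j\}$, $S-j=S\setminus\{j\}$, and $\partial_iG(S)=G(S)-G(S-i)$. The *surplus* of a local welfare function $w$ is
$$s(S)=w(S)-\sum_{i\in S}\partial_iw(S).$$
It vanishes when $|S|\le1$. It is nondecreasing, because $s(S+j)-s(S)=\sum_{i\in S}[\partial_iw(S)-\partial_iw(S+j)]\ge0$. Submodularity and monotonicity also give
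$$\sum_{j\in O}[w(S+j)-w(S)]\ge w(O)-w(S)\qquad\text{for all }S,O\subseteq N.\tag{2}$$

## 3. Protocols with a bounded state space

### 3.1. Definition

**Definition 3.1** ($q$-state protocol). A $q$-state protocol assigns to each local welfare function $w$ a transition rule $P(S,x)$ on the states $\{1,\dots,q\}$ and real shares $f(i,S;x)$ satisfying
$$\sum_{i\in S}f(i,S;x)=w(S)\qquad\text{for every }S\subseteq N\text{ and every state }x.\tag{3}$$

Resource $r$ uses the pair $(P_r,f_r)$ assigned to $W_r$. It draws its next state from $P_r(\{a\}_r,x_r)$, independently of the other resources. Utilities are
$$U_i(a,x)=\sum_{r\in a_i}f_r(i,\{a\}_r;x_r).$$
A protocol may depend on $n$ and on the agents' labels.

A protocol is *ergodic* if each chain $P(S,\cdot)$ has a single recurrent class, and this class is aperiodic. The product of these classes is then the only recurrent class of the joint chain. Hence an equilibrium allocation of an ergodic protocol is a Nash equilibrium at every state vector with recurrent components.

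### 3.2. Price of stability

For a given problem, take the largest ratio $W(a)/\max W$ over equilibrium allocations $a$, or zero if there is none. The *price of stability* of a protocol is the infimum of this ratio over all problems with $n$ agents and $\max W>0$. Let $\mathrm{PoS}(n,q)$ be its supremum over $q$-state protocols, and let $\mathrm{PoS}^{\rm e}(n,q)$ be its supremum over ergodic ones. Both are nondecreasing in $q$, since extra states can be made transient.

### 3.3. Connection to ordered protocols

The design of Marden (2012, Section 7.1) fits Definition 3.1 as follows. Given a stored ordering and a set $S$, delete the agents who have left, append the newcomers by label, and pay incremental marginal contributions. This satisfies (3) and gives the same payoff comparisons for unilateral deviations. It uses $\sum_{S\subseteq N}|S|!=\lfloor e\,n!\rfloor$ states.

## 4. Designing protocols from colorings

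Our designs pay every agent a marginal contribution to a potential. The state directs the remaining welfare to an agent who has not just arrived.

**Definition 4.1** ($k$-potential). For $k\ge1$, a function $\Phi:2^N\to\mathbb R$ is a $k$-potential for $w$ if

(i) $\partial_i\Phi(S)\ge\partial_iw(S)$ whenever $i\in S$, and

(ii) the slack $\sigma(S)=w(S)-\sum_{i\in S}\partial_i\Phi(S)$ is nonnegative, and is zero when $|S|\le k$.

**Definition 4.2** ($k$-splitting coloring). A coloring of the $k$-subsets of $N$ is $k$-splitting if no $(k+1)$-set has all of its $k$-subsets of one color.

**Lemma 4.1.** *Suppose there is a $k$-splitting coloring with $q$ colors. Choose a $k$-potential for each local welfare function, and let $\phi(a)=\sum_r\Phi_r(\{a\}_r)$. Then some ergodic $q$-state protocol satisfies (1), and all of its equilibrium allocations have at least half of the optimal welfare. With $4q$ states the remaining hypotheses of Theorem 2.1 can be met as well.*

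**Proof.** Let $\chi(S)$ be the color of the $k$ smallest members of $S$, with $\chi(S)=1$ if $|S|<k$. The state that follows $S$ is $\chi(S)$.

If $|T|>k$, deleting each of the $k+1$ smallest members of $T$ in turn produces at least two values of $\chi$. So for every state $x$ we can choose $\omega(T,x)\in T$ with $\chi(T-\omega(T,x))\ne x$. Pay each $i\in T$ the amount $\partial_i\Phi(T)$, and pay any slack to $\omega(T,x)$. This satisfies (3).

At the state $\chi(S)$, a member $i$ of $S$ receives at least $\partial_i\Phi(S)$. An entrant $j$ receives exactly $\partial_j\Phi(S+j)$, since $j$ cannot be $\omega(S+j,\chi(S))$. Summing over the resources that a deviating agent enters and leaves gives (1).

The efficiency bound is the argument of Vetta (2002). If $[a,x]$ is an equilibrium and $o$ is optimal, then (3), Definition 4.1(i) and (2) give
$$W(a)=\sum_iU_i(a,x)\ge\sum_iU_i(o_i,a_{-i},x)\ge W(o)-W(a).$$

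For the last statement, let the state following $S$ consist of $\chi(S)$, the parity of $|S|$, and a fair random bit. If the stored parity differs from that of $|T|$, pay as before. Otherwise give the slack to $\min T$ or $\max T$ according to the bit. Both arguments above still apply. Given an agent, we can choose the bits so that this agent receives no slack at any of its current resources. This gives equality in (1). □

## 5. The number of states needed for optimality

**Theorem 5.1.** *Let $n\ge2$.*

*(i) Some ergodic $n$-state protocol has price of stability 1. Its equilibrium allocations all have at least half of the optimal welfare, and its stochastically stable allocations under log-linear learning are the optimal ones.*

*(ii) If $q<n$, then $\mathrm{PoS}(n,q)\le(q+1)/(q+2)$.*

*(iii) If $\lceil\log_2n\rceil\le q<n$, then $\mathrm{PoS}^{\rm e}(n,q)=2/3$.*

**Proof.** (i) The state following $S$ is the label of a uniformly random member of $S$, or 1 if $S$ is empty. Pay each $i\in T$ the amount $\partial_iw(T)$. Pay the surplus to agent $x$ if $x\in T$, and to $\min T$ otherwise.

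At any state following $S$, members receive at least their marginal contributions and an entrant receives exactly its marginal contribution. Each member also receives exactly its marginal contribution at some such state. Thus Theorem 2.1 applies with $\phi=W$. The bound of one half follows as in Lemma 4.1.

(ii) Consider the shares of a unit target. Say that a state $x$ *protects* agent $i$ if $f(j,\{i,j\};x)<1/2$ for all $j\neq i$. By (3), a state protects at most one agent, so some agent $i$ is never protected. For each $x$ choose $j(x)\ne i$ with $f(j(x),\{i,j(x)\};x)\ge1/2$. Let $J$ be the set of chosen agents, so $|J|\le q$.

Confine $i$ to a unit target. Let each agent in $J$ choose between this target and a private target of worth $v<1/2$. The optimum has welfare $1+|J|v$ and is a Nash equilibrium at no state. Every other allocation loses at least $v$. Letting $v\to1/2$ gives the bound.

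(iii) Take an ergodic protocol with $q<n$. At a unit target, some state $x$ is recurrent for two singletons $\{i\}$ and $\{j\}$. By (3) we may assume $f(j,\{i,j\};x)\ge1/2$. In the problem above with $J=\{j\}$, the optimum is not an equilibrium allocation. Hence the price of stability is at most $2/3$.

Conversely, color the pair $\{i,j\}$ by the highest binary digit in which $i-1$ and $j-1$ differ. This uses $\lceil\log_2n\rceil$ colors. It is 2-splitting, because two of any three numbers agree in a given digit. Define
$$\Phi(S)=w(S)+\tfrac12\max\{s(B):B\subseteq S,\ |B|\le2\}.$$
The second term is nondecreasing. If $B$ attains the maximum, only the removal of a member of $B$ can lower this term, and by at most $s(B)/2$. So $\sigma(S)\ge s(S)-s(B)\ge0$, and direct evaluation gives $\sigma(S)=0$ for $|S|\le2$. Thus $\Phi$ is a 2-potential.

Since $w\le\Phi\le\frac32w$, a maximizer of $\phi$ has at least $2/3$ of the optimal welfare. Lemma 4.1 completes the proof. □

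## 6. Efficiency with few states

**Theorem 6.1.** *Let $2\le q\le n$ and $\ell=1+\log^*n-\log^*q$. There are absolute constants $c,C>0$ such that*
$$\frac12+\frac c\ell\le\mathrm{PoS}^{\rm e}(n,q)\le\mathrm{PoS}(n,q)\le\frac12+\frac C\ell .$$
*If $q\ge3$, then*
$$\mathrm{PoS}^{\rm e}(n,q)=\frac12+\frac1{4\ell}+O(\ell^{-3/2}).$$

We construct the protocols here and prove the upper bounds in the Appendix. The protocols come from Lemma 4.1, so with $4q$ states the same guarantees hold for the allocations selected by log-linear learning. All implied constants are absolute.

### 6.1. Background: splitting colorings

The following lemma collects known constructions.

**Lemma 6.1.** *A $k$-splitting coloring with $q$ colors exists for $k=\ell+28$ if $q\ge3$, and for $k=4\ell+12$ if $q=2$.*

**Proof.** Call a coloring of increasing $k$-tuples *proper* if the two windows $(j_1,\dots,j_k)$ and $(j_2,\dots,j_{k+1})$ of every increasing $(k+1)$-tuple differ in color. Proper colorings are $k$-splitting. For $k=1$ the identity is proper, with $n$ colors. Two standard operations preserve properness (Cole & Vishkin, 1986).

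The first colors a $(k+1)$-tuple by the lowest binary digit in which the colors of its two windows differ, together with the value of that digit for the first window. It turns $p$ colors into $2\lceil\log_2p\rceil$.

The second applies when $p\ge4$ and removes one color. It gives a $(k+2)$-tuple the color of its middle window, unless that color is $p$. In that case it uses the least color absent from the two outer windows.

Set $y_0=n$ and $y_{i+1}=\max\{\log_2y_i,3\}$. By induction, $i$ applications of the first operation leave at most $4y_i$ colors. After $\ell+1$ applications this is at most $4\max\{\log_2q,3\}\le\max\{q,16\}$. At most 13 applications of the second operation finish the case $q\ge3$.

For $q=2$, Pudlák, Rödl, and Wesley (2026) prove that a $k$-splitting 2-coloring exists whenever $n$ is less than four times a tower of $\lfloor k/4\rfloor-3$ twos. Here $\ell=\log^*n$, so $k=4\ell+12$ suffices. □

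Bai, Du, Hu, Liu, and Wang (2026) improve the constant in the two-color case.

### 6.2. Efficient potentials

The potential of the Shapley value (Hart & Mas-Colell, 1989) has no slack on any set. We create slack on large sets by merging all but $k$ agents into a few random groups.

**Lemma 6.2.** *For each $k\ge1$ there is $\gamma_k\in(0,1)$ with $1/\gamma_k=k+O(\sqrt k)$ such that every local welfare function $w$ has a $k$-potential satisfying*
$$\sum_{j\in O}\partial_j\Phi(S+j)-\sum_{i\in S}\partial_i\Phi(S)\ge w(O)-(2-\gamma_k)w(S)\qquad\text{for all }S,O\subseteq N.\tag{4}$$

**Proof.** For a set $Z$, let $Z_t$ retain each member independently with probability $t$. We use two standard facts about a submodular function $g$ (see Calinescu, Chekuri, Pál, & Vondrák, 2011). The function $h(t)=\mathbb E\,g(Z_t)$ is concave, and $th'(t)=\mathbb E\sum_{i\in Z_t}\partial_ig(Z_t)$.

*Step 1: potentials of partitions.* Give the cells of a partition $\pi$ of $N$ independent uniform arrival times in $[0,1]$. Empty cells are allowed. Let $A_t$ be the union of the cells that have arrived by time $t$, and set
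$$G^\pi(S)=\int_0^1\mathbb E\,w(S\cap A_t)\,\frac{dt}t .$$
If $\tau(i)$ is the arrival time of the cell of $i\in S$, then
$$\partial_iG^\pi(S)=\mathbb E\,\partial_iw(S\cap A_{\tau(i)})\ge\partial_iw(S).\tag{5}$$

When a cell arrives, the marginal contributions of its members sum to at most the increase in $w(S\cap A_t)$. For the first cell $C_1$, the shortfall is $s(S\cap C_1)$. Summing over cells gives
$$w(S)-\sum_{i\in S}\partial_iG^\pi(S)\ge\mathbb E\,s(S\cap C_1)\ge0.\tag{6}$$

Write $G$ for the potential of the partition into singletons. For $G$, the left side of (6) is zero. Concavity gives $\mathbb E\,g(Z_t)\ge tg(Z)+(1-t)g(\emptyset)$. Conditioning on the other cells, we see that splitting a cell into singletons cannot lower $G^\pi$. Hence $G^\pi\le G$.

*Step 2: the construction.* Let $L=\lceil\sqrt k\rceil$ and
$$\kappa_1=\frac{k+L}L,\qquad\kappa_2=\frac{(k+1)(k+2)}{k+2-L},\qquad\gamma_k=\frac1{\kappa_1+\kappa_2},\qquad\zeta=\kappa_1\gamma_k .$$
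For $B\subseteq N$, form a random partition by keeping the members of $B$ as singletons and placing the other agents independently and uniformly in $L$ bins. Let $G^B$ be the expectation of $G^\pi$. Define
$$\widehat G=\max_{|B|\le k}G^B,\qquad\Phi=(1-\zeta)G+\zeta\widehat G .$$

If $B$ attains the maximum at $S$ and $B'$ attains it at $S-i$, then
$$\partial_iG^{B'}(S)\le\partial_i\widehat G(S)\le\partial_iG^B(S).$$
With (5) and (6), this gives Definition 4.1(i) and $\sigma\ge0$. If $|S|\le k$, the choice $B=S$ gives $\widehat G(S)=G(S)$. Thus $\Phi=G$ on all such sets, and their slack is zero.

*Step 3: two sources of gain.* Fix $S$ and a maximizing $B$. Put $Z=S\setminus B$, $h(t)=\mathbb E\,w(Z_t)$, and
$$\alpha=\mathbb E\,s(Z_{1/L})=h(1/L)-h'(1/L)/L .$$
The first cell is a bin with probability at least $1/\kappa_1$. In that event $S\cap C_1$ is distributed as $Z_{1/L}$. Therefore (6) gives $\sigma(S)\ge\zeta\alpha/\kappa_1=\gamma_k\alpha$.

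Next let $\Delta=\int_0^1[w(S)-\mathbb E\,w(S_t)]\,dt$. The tangent to $h$ at $1/L$ gives $h(t)\le\alpha+Lt\,(w(S)-\alpha)$. The set $S_t$ misses $B$ with probability at least $(1-t)^k$. Hence
$$\Delta\ge\int_0^1(1-t)^k[w(S)-h(t)]\,dt\ge(w(S)-\alpha)\int_0^1(1-t)^k(1-Lt)\,dt=\frac{w(S)-\alpha}{\kappa_2}.$$
Since $1-\zeta=\kappa_2\gamma_k$, the two bounds combine to
$$(1-\zeta)\Delta+\sigma(S)\ge\gamma_kw(S).\tag{7}$$

*Step 4: entering agents.* By (5), every $j\in N$ satisfies
$$\partial_j\Phi(S+j)\ge(1-\zeta)\int_0^1\mathbb E[w(S_t+j)-w(S_t)]\,dt+\zeta[w(S+j)-w(S)].$$
By (2), the sum over $j\in O$ is at least $w(O)-w(S)+(1-\zeta)\Delta$. Subtracting $\sum_{i\in S}\partial_i\Phi(S)=w(S)-\sigma(S)$ and applying (7) gives (4). □

**Proof of the lower bounds in Theorem 6.1.** Apply Lemma 4.1 with the coloring of Lemma 6.1 and the potentials of Lemma 6.2. Let $a$ maximize $\phi$ and let $o$ be optimal. Summing (4) over resources gives
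$$0\ge\sum_i[\phi(o_i,a_{-i})-\phi(a)]\ge W(o)-(2-\gamma_k)W(a).$$
So $W(a)/W(o)\ge\frac12+\gamma_k/4$, with $k=\ell+28$ for $q\ge3$ and $k=4\ell+12$ for $q=2$. □

## 7. Illustrations

### 7.1. Four vehicles

With four vehicles the ordered design uses 65 states per target. Theorem 5.1 reduces this to four. It also gives a two-state protocol with price of stability $2/3$, and shows that a third state does not help an ergodic protocol.

In the two-state protocol the pairs $\{1,2\}$ and $\{3,4\}$ have color 1, and the other pairs have color 2. Two vehicles at a unit target share it equally. If the vehicles $\{1,2,3\}$ are present, vehicle 1 receives everything in state 1 and vehicle 3 receives everything in state 2. Whichever of the three joins the other two is paid nothing on entry, although the target has not recorded who was there.

### 7.2. The role of budget balance

Our impossibility results need (3) at every action state pair, including the step in which an agent moves. Suppose balance were required only after the state had adjusted to the allocation. A resource could store the parity of its number of users, pay marginal contributions, and withhold the surplus whenever the stored parity was wrong. Two states would then keep the optimum an equilibrium. Theorems 5.1 and 6.1 measure the memory needed to avoid such an imbalance.

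## 8. Conclusions

The efficiency guarantees of the ordered state based design can be obtained with exactly $n$ states per resource. With fewer states, the advantage over $1/2$ is determined up to constant factors by the difference between the iterated logarithms of $n$ and $q$. The constants in this law are not optimized, and its proof uses very large problems in which agents select many resources. We have not determined the leading constant for two states or for non-ergodic protocols, nor the trade-off when each agent selects a single resource.

## Appendix

We first outline the proof of the upper bounds in Theorem 6.1. Lemma A.1 finds many agents whose shares, on sets of size at most $k$, essentially depend only on their ranks. Lemma A.2 attaches targets to these agents so that every set of agents looks random from a typical target. Lemmas A.3 and A.4 then construct problems in which private targets carry almost half of the optimal welfare, yet almost all of them are abandoned in every equilibrium.

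### A.1. Background on homogeneous sets and sampling

The first lemma is a form of the bound of Erdős and Rado (1952).

**Lemma A.1.** *There is an absolute constant $C_0$ with the following property. If the subsets of $N$ of size at most $k$ are colored with $c$ colors and $\log^*n>k+\log^*\max\{m,c,k\}+C_0$, then there is a set $H$ of $m$ agents within which the color depends only on the size.*

**Proof.** Let $R_t$ be the number of agents that suffices for sizes at most $t$, so $R_0=m$. With $u=R_{t-1}$, we claim
$$R_t\le(u+1)\,c^{(u+1)^{t-1}}.$$
Repeatedly remove the least element from a pool of this size, obtaining $j_1<\dots<j_{u+1}$. For each $A\subseteq\{j_1,\dots,j_u\}$ with $|A|<t$, as soon as all of $A$ has been removed, restrict the pool to the elements $j$ giving the most common color of $A+j$. There are at most $(u+1)^{t-1}$ restrictions, each keeping at least a fraction $1/c$ of the pool, so the pool suffices. Color $A$ by its chosen color and apply the definition of $u$. This proves the claim.

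Let $y_0=\max\{m,c,k\}+1$ and $y_t=2^{y_{t-1}^{k+1}}$. By induction $R_t+1\le y_t$ for $t\le k$. The numbers $z_t=y_t^{2k+2}$ satisfy $z_t\le2^{z_{t-1}}$. Hence $\log^*R_k\le k+\log^*z_0\le k+\log^*y_0+O(1)$. □

Arrange a set $H$ of $m=K^d$ agents, in increasing order, as the leaves of a complete $K$-ary tree of depth $d$. A *sample* consists of an internal node $u$ and one leaf below each child of $u$. These leaves $j_1<\dots<j_K$ are its *candidates*.

A random sample has a uniform depth in $\{0,\dots,d-1\}$, a uniform node at that depth, and independent uniform candidates. The probabilities are rational. So for arbitrarily large $M$ we can label $M$ unit targets by samples so that a uniformly chosen target has this distribution.

For $Y\subseteq H$, let $\beta_u(Y)$ be the fraction of the leaves below $u$ that lie in $Y$. The next lemma is a standard second moment argument, similar to the regularity lemma for words (Axenovich, Person, & Puzynina, 2013).

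**Lemma A.2.** *Fix $Y\subseteq H$ and draw a random sample.*

*(i) Let $\varepsilon(u)$ be the total variation distance, given $u$, between $(1_Y(j_1),\dots,1_Y(j_K))$ and $K$ independent Bernoulli variables of mean $\beta_u(Y)$. Conditional on the depth lying in a given set of $d'$ depths, $\mathbb E\,\varepsilon(u)\le K/\sqrt{d'}$.*

*(ii) Divide the depths into $d''$ consecutive blocks of equal length. Let $u'$ be the ancestor of $u$ at the first depth of its block. Then $\mathbb E|\beta_u(Y)-\beta_{u'}(Y)|\le1/\sqrt{d''}$.*

**Proof.** Along a random path from the root, the densities form a martingale in $[0,1]$. Its increments are orthogonal, and their second moments sum to at most 1. For (i), bound $\varepsilon(u)$ by the sum of $|\beta_z(Y)-\beta_u(Y)|$ over the children $z$ of $u$, and apply the Cauchy–Schwarz inequality. For (ii), orthogonality gives $\mathbb E(\beta_u(Y)-\beta_{u'}(Y))^2\le1/d''$. □

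### A.2. Proof of the upper bounds in Theorem 6.1

In the next two lemmas, $C_1$ is a sufficiently large absolute integer constant, $k\ge C_1$, and
$$\log^*n>k+\log^*\max\{q,k\}+C_1.\tag{8}$$
In both applications of Lemma A.1, the iterated logarithms of $m$ and of the number of colors are at most $\log^*\max\{q,k\}+O(1)$. Thus (8) provides the set $H$.

Both problems have $M$ unit targets labeled by samples. One candidate of each unit target is its *keeper*, and all of the keeper's actions contain that target. Each agent in $H$ also has a private target of worth $v=VM/m$. The agent's *private action* consists of its private target and the targets it keeps. No other action contains a private target.

If $Y$ is the set of agents playing their private actions and $\beta=|Y|/m$, then
$$\frac{W(a)}{\max W}=\frac{1+V\beta}{1+V}.\tag{9}$$
Below, $f$ denotes the shares of a unit target, and $\beta_u=\beta_u(Y)$.

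**Lemma A.3.** *Under (8), $\mathrm{PoS}^{\rm e}(n,q)\le\frac12+\frac1{4k}+O(k^{-2})$.*

**Proof.** Choose a recurrent state $x(S)$ for each $S$. For $j\notin S\ne\emptyset$, let $g(j,S)=f(j,S+j;x(S))$. If some $g(j,S)\ge1$, confine $S$ to a unit target and let $j$ choose between it and a private target of worth just below 1. This bounds the price of stability by $1/2$. So assume $g<1$.

Set $\eta=k^{-6}$, $K=k$ and $d=k^{18}$. Color $T$ by $x(T)$ and, if $|T|\ge2$, by the list of numbers $\max\{g(j,T-j),-k\}$ in increasing order of $j$, rounded down to multiples of $\eta$. Let $H$ be given by Lemma A.1.

For $T\subseteq H$ with $2\le|T|=t\le k$, all the states $x(T-j)$ coincide. So (3) gives $\sum_{j\in T}g(j,T-j)=1$, and in particular each term exceeds $-k$. We obtain numbers $p(\rho,t)$ such that $g(j,T-j)\ge p(\rho,t)$ when $j$ has rank $\rho$ in $T$, with
$$|p(\rho,t)|\le k,\qquad\sum_{\rho=1}^tp(\rho,t)\ge1-k\eta .$$

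Replicate the targets so that the keeper's position is uniform and independent of the sample. Give each agent one further action, consisting of all targets of which it is a candidate. Set $V=1-k^{-1}-k^{-2}$.

Let $a$ be an equilibrium allocation. By ergodicity it is a Nash equilibrium when each unit target has state $x(\{a\}_r)$. Let $I\subseteq\{1,\dots,k\}$ be the set of occupied positions at a random unit target, and put
$$F(I)=\sum_{\nu\notin I}p(\text{rank of }\nu\text{ in }I+\nu,\ |I|+1).$$
Summing the equilibrium conditions of the agents in $Y$ gives $\mathbb E F(I)\le V\beta$.

Replace the candidates' memberships in $Y$ by independent variables of mean $\beta_u$. Since $|F|\le k^2$, Lemma A.2(i) shows that $\mathbb EF$ changes by at most $2k^{-6}$. Given $u$, the probability of a set $I$ now depends only on $|I|$. Grouping the terms of $F$ by the set $I+\nu$ gives
$$\mathbb E[F\mid u]\ge(1-k\eta)\,\mathbb E\Big[\frac{k-|I|}{|I|+1}\,\Big|\,u\Big]\ge(1-k\eta)\,\frac{(k-1)\beta_u}k .$$
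Therefore $V\beta\ge(1-1/k)\beta-3k^{-5}$, so $\beta\le3k^{-3}$. Now apply (9). □

Without ergodicity, the state of each target may be chosen to support the equilibrium. It may direct the welfare to a rank that no entrant can take, such as the rank between two occupants with adjacent labels. The next construction makes it expensive for occupants to be close together.

**Lemma A.4.** *Under (8), for every $q$-state protocol there is a problem with the following property. Any allocation that is a Nash equilibrium at even one state vector has at most $\frac12+\frac2k$ of the optimal welfare.*

**Proof.** Set
$$\eta=k^{-5},\quad D=k^6,\quad\Lambda=k^{14},\quad K=\Lambda^D-1,\quad d_1=4K^2\eta^{-4},\quad d_2=\eta^{-2},\quad d=d_1d_2 .$$

*Step 1: shares that depend on ranks.* For each nonempty $T$ and each $x$, divide the positive parts of the shares $f(i,T;x)$ by their sum, which is at least 1. Round the results down to multiples of $\eta$. Color $T$ by the table of these numbers, indexed by rank and state. There are at most $(1+1/\eta)^{kq}$ tables for each size $t\le k$.

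Lemma A.1 gives $H$ and numbers $p_x(\rho,t)\ge0$ with
$$\sum_{\rho=1}^tp_x(\rho,t)\ge1-k\eta\qquad(1\le t\le k).\tag{10}$$
Whenever $p_x(\rho,t)>0$, the member of rank $\rho$ in any $t$-subset of $H$ receives at least $p_x(\rho,t)$ in state $x$.

*Step 2: the allocation problem.* At each unit target, place candidate $j_\nu$ at the point $z=\nu\Lambda^{-D}\in(0,1)$. Its *level* is the least $c$ for which $\Lambda^cz$ is an integer. Its *weight* at this target is $1+\eta c\in[1,k+1]$. The keeper is the candidate at $1/\Lambda$. A *run* is a set of $\Lambda-1$ candidates at consecutive multiples of $\Lambda^{-c}$, for some $1\le c\le D$.

Divide the depths into $d_2$ consecutive blocks of length $d_1$, and assign each unit target to the block of its node. Put
$$\bar y=\frac k2-2,\qquad Q=\frac{\bar yM}{md_2},\qquad Q'=Q-k-1,$$
with $M$ so large that $Q\ge2k(k+1)$.

In place of its private target, an agent may select any set of targets of which it is a candidate but not the keeper, provided that its weights at these targets sum to at most $Q$ in each block. Set $v=d_2Q'(2/k-1/k^2)$. Then
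$$V=\Big(1-\frac4k\Big)\Big(1-\frac1{2k}\Big)\frac{Q'}Q\in\Big[1-\frac5k,\ 1\Big].$$

Fix a state vector $x$ and a Nash equilibrium $a$ at $x$. The *load* $y_r$ of a unit target is the total weight of its occupants other than the keeper. Consider a node $u'$ at the first depth of a block, with $m'$ leaves below it. The block has $Mm'/(md_2)$ targets at or below $u'$, and only these $m'$ agents can select them. Hence
$$\mathbb E[y_r\mid u']\le\bar y.\tag{11}$$

*Step 3: few targets are attractive.* Let $j\in Y$ be a candidate of $r$ other than its keeper, and let $S=\{a\}_r$. If $|S|<k$, define $p(j,r)=p_{x_r}(\rho,|S|+1)$, where $\rho$ is the rank of $j$ in $S+j$. Otherwise set $p(j,r)=0$.

Define $\lambda_{j,b}\ge0$ so that $Q'\lambda_{j,b}$ is the largest sum of $p(j,r)$ over selections that are feasible for $j$ in block $b$. Agent $j$ can combine its best selections from all blocks, omitting targets with $p(j,r)=0$. Its payoff from the targets it keeps does not change. The equilibrium condition therefore gives
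$$\frac1{d_2}\sum_b\lambda_{j,b}\le\frac2k-\frac1{k^2}\qquad(j\in Y).\tag{12}$$

Call a target $r$ in block $b$ *attractive* to $j$ if $p(j,r)$ exceeds $\lambda_{j,b}$ times the weight of $j$ at $r$. The targets attractive to $j$ in a block have total weight at most $Q$. Otherwise some of them would have total weight in $(Q',Q]$, and their values $p(j,r)$ would sum to more than $Q'\lambda_{j,b}$. Since weights are at least 1, there are at most $md_2Q=\bar yM$ attractive pairs $(j,r)$.

*Step 4: a lightly loaded target has an inexpensive gap.* For $\theta\in\Theta=\{\eta,2\eta,\dots,1\}$, let $Y_{b,\theta}=\{j\in Y:\lambda_{j,b}\le\theta\}$. Consider a target $r$ in block $b$ such that $y_r\le k-2$, the target is attractive to at most $k^6$ agents, and each of its runs contains more than $k^6$ members of $Y_{b,\theta}$. We claim that
$$\theta\ge\frac1{y_r+2}-2k\eta.\tag{13}$$

Let the occupants, including the keeper, have levels $c_1\le\dots\le c_t$. Then
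$$t+\eta\sum_ic_i=y_r+1+\eta,\qquad t\le k-1,\qquad c_t<D.$$
They cut $(0,1)$ into gaps of lengths $\delta_1,\dots,\delta_{t+1}$, from left to right.

Insert the occupants in order of level. The $i$th point $z$ falls in a gap $(z',z'')$, and all three points are multiples of $\Lambda^{-c_i}$. The product of the gap lengths is multiplied by
$$\frac{(z-z')(z''-z)}{z''-z'}\ge\frac{\Lambda^{-c_i}}2 .$$
It follows that
$$\sum_\rho\log_\Lambda(1/\delta_\rho)\le\sum_i(c_i+1).$$

For gap $\rho$, let $c=\lceil\log_\Lambda(1/\delta_\rho)\rceil$, so $c\le c_t<D$. The gap contains a run of multiples of $\Lambda^{-c-1}$, whose levels are at most $\log_\Lambda(1/\delta_\rho)+2$. This run contains some $j\in Y_{b,\theta}$ to whom $r$ is not attractive. On entering, $j$ would have rank $\rho$. Thus
$$p_{x_r}(\rho,t+1)\le\theta\big(1+2\eta+\eta\log_\Lambda(1/\delta_\rho)\big).$$
Summing over $\rho$ and using (10),
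$$1-k\eta\le\theta\Big[(t+1)(1+2\eta)+\eta\sum_i(c_i+1)\Big]=\theta\,[\,y_r+2+3\eta(t+1)\,].$$
Since $\theta\le1$ and $t+1\le k$, this proves (13).

*Step 5: averaging.* Draw a uniform unit target $r$, with node $u$ and block $b$. Given $u$, independently draw a uniform leaf $j$ below $u$. The pair $(j,b)$ is uniform over agents in $H$ and blocks. Each of the following events has probability at most $\eta$.

(a) *The target is attractive to more than $k^6$ agents.* This follows from Step 3 and Markov's inequality.

(b) *For some $\theta\in\Theta$ with $\beta_u(Y_{b,\theta})\ge\eta$, some run contains at most $k^6$ members of $Y_{b,\theta}$.* Condition on $b$ and fix $\theta$. By Lemma A.2(i), passing to independent memberships of mean $\beta_u(Y_{b,\theta})$ costs at most $K/\sqrt{d_1}=\eta^2/2$. A run then has expected count at least $k^9/2$. By the Chernoff bound, its count is at most $k^6$ with probability at most $e^{-k^9/16}$. There are at most $D\Lambda^D=e^{O(k^6\log k)}$ runs, so their total failure probability is below $\eta^2/2$ for large $k$. Now sum over the $1/\eta$ values of $\theta$.

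(c) *The leaf $j$ lies in some $Y_{b,\theta}$ with $\beta_u(Y_{b,\theta})<\eta$.* These sets are nested, so their union has density less than $\eta$ below $u$.

Let $\psi(y)=4k^{-2}\max\{k-2-y,0\}$. For $y\ge0$ we have $0\le\psi(y)\le1/(y+2)$, because $4(y+2)(k-2-y)\le k^2$. If $j\in Y$ and none of the three events occurs, then
$$\lambda_{j,b}\ge\psi(y_r)-3k\eta .$$
This is immediate when $\lambda_{j,b}>1$ or $y_r>k-2$. Otherwise apply (13) to the least $\theta\in\Theta$ with $\theta\ge\lambda_{j,b}$.

Take expectations, and then use Lemma A.2(ii):
$$\mathbb E[1_Y(j)\lambda_{j,b}]\ge\mathbb E[\beta_u\psi(y_r)]-3k\eta-3\eta\ge\mathbb E[\beta_{u'}\psi(y_r)]-4k\eta .$$
By (11), $\mathbb E[\psi(y_r)\mid u']\ge4k^{-2}(k-2-\bar y)=2/k$. Also $\mathbb E\beta_{u'}=\beta$. Comparing with (12) gives
$$\beta\Big(\frac2k-\frac1{k^2}\Big)\ge\frac{2\beta}k-4k\eta ,$$
so $\beta\le4/k^2$. By (9), the efficiency of $a$ is at most $(1+4/k^2)/(2-5/k)$, which is at most $\frac12+\frac2k$ for large $k$. □

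We can now finish the proof of Theorem 6.1. When $\ell$ exceeds an absolute constant, $k=\ell-\log^*\ell-C_1-2$ satisfies $k\ge C_1$ and (8). Every equilibrium allocation is a Nash equilibrium at some state vector, so Lemma A.4 gives $\mathrm{PoS}(n,q)\le\frac12+O(1/\ell)$. Lemma A.3 gives
$$\mathrm{PoS}^{\rm e}(n,q)\le\frac12+\frac1{4\ell}+O\Big(\frac{\log^*\ell}{\ell^2}\Big).$$
For bounded $\ell$, the upper bounds of the theorem follow from $\mathrm{PoS}\le1$ by enlarging the constants. □

## References

Axenovich, M., Person, Y., & Puzynina, S. (2013). A regularity lemma and twins in words. *Journal of Combinatorial Theory, Series A*, 120, 733–743.

Bai, H., Du, L., Hu, X., Liu, R., & Wang, G. (2026). New tower-type lower bounds for hypergraph Ramsey numbers. arXiv:2606.24198.

Calinescu, G., Chekuri, C., Pál, M., & Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40, 1740–1766.

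Christodoulou, G., & Sgouritsa, A. (2015). Designing networks with good equilibria under uncertainty. arXiv:1503.03392.

Cole, R., & Vishkin, U. (1986). Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 70, 32–53.

Erdős, P., & Rado, R. (1952). Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society (3)*, 2, 417–439.

Gopalakrishnan, R., Marden, J. R., & Wierman, A. (2014). Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Mathematics of Operations Research*, 39, 1252–1296.

Hart, S., & Mas-Colell, A. (1989). Potential, value, and consistency. *Econometrica*, 57, 589–614.

Linial, N. (1992). Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21, 193–201.

Marden, J. R. (2012). State based potential games. *Automatica*, 48, 3075–3088.

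Marden, J. R., & Wierman, A. (2013). Overcoming the limitations of utility design for multiagent systems. *IEEE Transactions on Automatic Control*, 58, 1402–1415. Conference version, 2009.

Naor, M., & Stockmeyer, L. (1995). What can be computed locally? *SIAM Journal on Computing*, 24, 1259–1277.

Pudlák, P., Rödl, V., & Wesley, W. J. (2026). A lower bound on the Ramsey number $R_k(k+1,k+1)$. arXiv:2412.16637.

Ramaswamy, V., Paccagnan, D., & Marden, J. R. (2017). Multiagent maximum coverage problems: the trade-off between anarchy and stability. arXiv:1710.01409.

Vetta, A. (2002). Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *Proceedings of the 43rd IEEE Symposium on Foundations of Computer Science* (pp. 416–425).
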